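# Causal Effect Identification with a Single Agnostic Proxy under Nonlinear Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy of a latent confounder is agnostic if its causal connections with the treatment and the outcome are arbitrary and unknown. Li and Liu showed that, in linear non-Gaussian models, one such proxy identifies the causal effect in exactly five of the eight possible structures. We ask what happens when the confounder acts on the three observed variables through unknown nonlinear functions. These functions trace a curve in space, and we settle the case where the curve is analytic and not planar. Under regularity conditions, the structure and the effect are identifiable in all eight structures, with no moment or genericity assumption, unless the confounding belongs to one explicit finite-dimensional family. Within that family, at most two effects fit the data. The exception does occur, and it comes from the symmetry ${}_2F_1(a,b;c;z)={}_2F_1(b,a;c;z)$ of the Gauss hypergeometric function. Without the proxy, or with a planar curve, a continuum of effects can fit the data. Our main tool is a theorem of Darmois–Skitovich type in which one summand lies on a curve.

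## 1 Introduction

When a treatment $T$ and an outcome $O$ share a latent cause $L$, their joint distribution usually does not determine the causal effect. A proxy $Z$ of $L$ can supply the missing information. Nonparametric results typically need several proxies [2, 3], a known proxy mechanism [2, 4], or a deterministic outcome [5]. In linear non-Gaussian models, one proxy with known connections can suffice [6, 7].

Li and Liu [1] removed the need to know those connections. Their agnostic proxy identifies the effect unless $T$ is a parent of $Z$. In that case, $L$ and the noise of $T$ can exchange roles without changing the data. Both conclusions rely on $L$ acting linearly, and nonlinear confounding appears in [1] only as a robustness experiment.

In this paper, we ask which ambiguities remain when the confounder acts nonlinearly. The edges among $T,O,Z$ stay linear and unknown, while $L$ enters through three unknown functions. For regular non-planar confounding, the exchange found in [1] disappears, and exactly one new ambiguity takes its place. It is hypergeometric, and it is a cost of agnosticism: it can affect a proxy that has no edge to $T$ or $O$, yet it vanishes once those edges are known to be absent.

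## 2 Preliminary

### § Model

Let $X=(T,O,Z)^\top$ follow

$$X=AX+g(L)+\epsilon. \tag{1}$$

Here $A$ holds the direct causal strengths of an acyclic graph in which $O$ is not an ancestor of $T$. The map $g$ takes values in $\mathbb R^3$, and the scalars $L,\epsilon_T,\epsilon_O,\epsilon_Z$ are independent. With $M=(\mathrm{Id}-A)^{-1}$, the causal effect is the entry $m_{OT}$, which may be zero.

We label the edges between $Z$ and $(T,O)$ as in [1, Fig. 3].

| (a) | (b) | (c) | (d) | (e) | (f) | (g) | (h) |
|---|---|---|---|---|---|---|---|
| none | $Z\to T$ | $Z\to O$ | $O\to Z$ | $T\leftarrow Z\to O$ | $T\to Z$ | $T\to Z\to O$ | $T\to Z\leftarrow O$ |

A *source* is a real random variable whose characteristic function is nonzero on a dense set. Constants count as Gaussian.

**Assumption 1.** The noises $\epsilon_T,\epsilon_O,\epsilon_Z$ are non-Gaussian sources.

### § Confounding curve

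**Definition 1.** (Regular, twisted) Let $\gamma:I\to\mathbb R^3$ be a real-analytic unit-speed curve on an open interval, not contained in a line. Let $\sigma$ have a positive continuous density $\rho$ on $I$. The vector $Y=\gamma(\sigma)$ is *regular* if

- (R1) $\gamma'$ and $\rho$ have bounded variation;
- (R2) no two disjoint open subintervals of $I$ have images that coincide or are translates of each other.

It is *twisted* if, in addition, $\gamma$ lies in no plane.

**Assumption 2.** Either $g(L)$ is regular, or it is a fixed vector times a source.

**Remark 1.** Condition (R1) allows unbounded curves and heavy tails. Condition (R2) stops a periodic curve, such as a helix, from absorbing a discrete part of the noise. A regular $g(L)$ is twisted exactly when $1,g_T,g_O,g_Z$ are linearly independent. All these properties are preserved by invertible affine maps.

Identifiability refers to all models satisfying Asmps. 1 and 2. A competing model may thus have another structure, and its confounding may be twisted, planar, or linear.

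**Definition 2.** (Hypergeometric) For $0<a,b<c$ and $0<z<1$, let $\mathrm{GH}(a,b,c,z)$ be the Gauss hypergeometric distribution [12], with density proportional to

$$s^{b-1}(1-s)^{c-b-1}(1-zs)^{-a},\qquad 0<s<1.$$

A vector is *hypergeometric* if its law is that of an invertible affine image of $(\log s,\log(1-s),\log(1-zs))$ with $s\sim\mathrm{GH}(a,b,c,z)$.

### § Stationary phase

We use two classical estimates [13, Ch. VIII, §1] for a smooth real phase $\phi$ as $R\to\infty$.

**Van der Corput's bound.** If $\phi''\neq0$ on a compact interval, the integral of $pe^{iR\phi}$ over a subinterval has modulus at most $C_\phi R^{-1/2}(\sup|p|+\operatorname{Var}p)$. Here $\operatorname{Var}$ is the total variation on that subinterval.

**Stationary phase expansion.** Let $p$ be smooth and compactly supported with $p(s)\ne0$. Suppose $\phi'(x)=(x-s)f(x)$, where $f\neq0$ on the support of $p$. Then

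$$\int pe^{iR\phi}=\sqrt{\frac{2\pi}{R|f|}}\;e^{\frac{i\pi}{4}\operatorname{sgn}f}\,p\,e^{iR\phi}\Big(1+\frac{iK}{R}+O(R^{-2})\Big), \tag{2}$$

$$K=\frac1f\Big(\frac{p''}{2p}-\frac{p'f'}{pf}-\frac{3f''}{8f}+\frac{5f'^2}{6f^2}\Big), \tag{3}$$

with the right-hand sides evaluated at $s$.

## 3 Main Results

Solving Eq. (1) gives $X=Y+M\epsilon$ with $Y=Mg(L)$. The data are therefore a random point on a curve plus three sources along unknown directions. Our goal is to separate these two parts.

### 3.1 High-level Intuition

A source along $d$ contributes a factor to the characteristic function that is constant on planes orthogonal to $d$. Multiplicative differencing removes all such factors and leaves an identity between the two candidate curves.

At a high frequency $R\omega$, a curve contributes mainly through the points where its tangent is orthogonal to $\omega$. The identity forces these points on the two curves to differ by

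$$\tau+\sum_j\kappa_jd_j\log|d_j\cdot\omega|$$

for constants $\tau$ and $\kappa_j$.

If the $\kappa_j$ vanish, the curves are translates. The proxy is used here: in three dimensions any two tangents have a common normal, so every part of one curve can be compared with every part of the other.

Otherwise, all tangent directions must lie on a conic. The correction term in Eq. (2) then allows exactly four logarithms. They correspond to the singular points $0,1,1/z,\infty$ of Euler's hypergeometric integral.

### 3.2 Detailed Analysis

### § Separation

**Theorem 1.** *Suppose*

$$Y+\sum_j d_je_j\ \overset{d}{=}\ \tilde Y+\sum_j\tilde d_j\tilde e_j,$$

*where the sums are finite, $d_j,\tilde d_j\in\mathbb R^3\setminus\{0\}$, the $e_j,\tilde e_j$ are sources, and the summands on each side are independent. Let $Y$ be twisted and let $\tilde Y$ be regular or zero. Then one of the following holds.*

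1. *$\tilde Y$ has the law of a translate of $Y$.*
2. *$Y$ is hypergeometric, and $\tilde Y$ has the law of a translate of a vector $Y^*$ whose law depends only on that of $Y$. Moreover, among the $d_j,\tilde d_j$ there are four vectors of which any three are linearly independent.*

Once the curve is removed, non-Gaussianity determines the rest.

**Theorem 2.** *Suppose Asmps. 1 and 2 hold and $g(L)$ is twisted. In each of the structures (a)–(h):*

1. *If $g(L)$ is not hypergeometric, the distribution of $(T,O,Z)$ determines $A$, and hence the structure and $m_{OT}$.*
2. *If $g(L)$ is hypergeometric, at most two matrices $A$ are compatible with that distribution.*

### § Exception

The next theorem shows that the second case occurs for all values of $a,b,c,z$. Write $G_k$ for the logarithm of a Gamma variable with shape $k$ and unit scale.

**Theorem 3.** *Fix $0<a,b<c$, $0<z<1$, $\beta\in\mathbb R$, $\delta\neq0$, and a non-Gaussian source $\epsilon_O$. The following models, each with independent exogenous variables, satisfy Asmps. 1 and 2 and have twisted confounding:*

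$$\mathcal M:\begin{cases}L\sim\mathrm{GH}(a,b,c,z),\\ Z=\log(1-L)+G_{c-a},\\ T=\log\frac{L}{1-zL}+G_a,\\ O=\beta T+\delta\log\frac{L}{1-L}+\epsilon_O,\end{cases}\qquad \tilde{\mathcal M}:\begin{cases}\tilde L\sim\mathrm{GH}(b,a,c,z),\\ Z=\log(1-\tilde L)+G_{c-b},\\ T=\log\frac{\tilde L}{1-z\tilde L}+G_b,\\ O=(\beta+\delta)T-\delta Z-\delta\log\frac{\tilde L}{1-\tilde L}+\epsilon_O.\end{cases}$$

*They give the same distribution of $(T,O,Z)$, but their causal effects are $\beta$ and $\beta+\delta$.*

Taking affine images shows that no hypergeometric vector can be removed from the exception in Thm. 1. The two models have structures (a) and (c), both identifiable under linear confounding. Prior knowledge of (a) removes the ambiguity.

**Corollary 1.** *If the structure is known to be (a), then $m_{OT}$ is identifiable for every twisted $g(L)$.*

### § Planarity

Neither the proxy nor non-planarity can be dropped from Thm. 2.

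**Theorem 4.** *There is a distribution of $(T,O,Z)$ that, for every $\beta>0$, arises from a model satisfying Asmp. 1 with regular planar confounding and $m_{OT}=\beta$. The same holds for its $(T,O)$-marginal in the model without a proxy.*

## 4 Extensions

### 4.1 Additional Linear Confounders

Thm. 1 allows any number of sources. Add to Eq. (1) a finite sum $\sum_i b_iL_i$, where $b_i\in\mathbb R^3\setminus\{0\}$ and the $L_i$ are further independent non-Gaussian sources. Their number is unknown.

**Theorem 5.** *If $g(L)$ is twisted and not hypergeometric, the set of directions of the vectors $Mb_i$ and the columns of $M$ is identifiable. In particular, $m_{OT}$ is identifiable if $Z$ is known to be a child of every $L_i$ and a descendant of neither $T$ nor $O$.*

### 4.2 Piecewise Analytic Confounding

Enlarge Def. 1, for the true model and its competitors, by letting $I$ be a finite union of disjoint open intervals. No piece may be straight, and "twisted" means that no piece is planar.

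**Theorem 6.** *In this class, $A$ is identifiable in all eight structures if $g(L)$ is twisted and each of its pieces lies on an algebraic curve.*

This covers the mechanism $g(L)=(a_{TL}L^{0.8},a_{OL}L^{1.2},a_{ZL}L)$ simulated in [1, App. E.3], when the exogenous variables are Laplace and the powers are read as odd functions. That perturbation makes the three unidentifiable structures identifiable.

## 5 Related Work

The closest work is that of Li and Liu [1], which builds on the single-proxy results of Kivva et al. [6] and Tramontano et al. [7]. All three assume linear confounding. Tramontano, Drton and Etesami [8] allow arbitrary nonlinear confounding in a known graph. Their criterion uses independence between some of the error terms, so it does not identify the effect when one confounder affects all three variables. Vollmer et al. [4] allow nonlinear mechanisms but need structure (a) and a known proxy mechanism.

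A second line of work recovers a nonlinear latent signal from additive noise. Janzing et al. [9] introduced the two-variable confounder model with additive noise and obtained a partial result in a low-noise limit. Schennach and Hu [10] studied the corresponding errors-in-variables problem. Gassiat et al. [11] identified signals with tails lighter than Gaussian when the noise splits into two independent blocks. In these works, the noise directions or blocks are known. Here they are unknown and encode the causal effect.

Several ingredients of our proofs are classical. Differencing comes from proofs of the Darmois–Skitovich theorem [14], and the passage from mixing directions to an acyclic graph comes from LiNGAM [15]. The logarithmic map in Sec. 3.1 is that of the Horn–Kapranov uniformization [16]. Lem. 8 is in the spirit of Lie's theory of translation surfaces [17]. Thm. 3 is a probabilistic form of the symmetry of Euler's integral.

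## 6 Conclusion

Under regular non-planar confounding, one agnostic proxy identifies the causal effect in every structure, apart from a hypergeometric family in which at most two effects remain.

**Limitations.** Our results concern population distributions, and we give no estimator. We treat one nonlinear confounder with additive noise, and the regularity conditions apply to competing models too. For planar confounding, we give a counterexample but no classification.

## References

[1] X.-C. Li and T. Liu. Causal effect identification with a single agnostic proxy. *NeurIPS*, 2026.

[2] M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

[3] W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[4] S. Vollmer, N. Pfister, and S. Weichwald. Identifying causal effects using a single proxy variable. arXiv:2604.09135, 2026.

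[5] L. Xu and A. Gretton. Kernel single proxy control for deterministic confounding. *AISTATS*, 2025.

[6] Y. Kivva, S. Salehkaleybar, and N. Kiyavash. A cross-moment approach for causal effect estimation. *NeurIPS*, 2023.

[7] D. Tramontano, Y. Kivva, S. Salehkaleybar, N. Kiyavash, and M. Drton. Causal effect identification in lvLiNGAM from higher-order cumulants. *ICML*, 2025.

[8] D. Tramontano, M. Drton, and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.

[9] D. Janzing, J. Peters, J. Mooij, and B. Schölkopf. Identifying confounders using additive noise models. *UAI*, 2009.

[10] S. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *JASA*, 2013.

[11] É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 2022.

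[12] C. Armero and M. J. Bayarri. Prior assessments for prediction in queues. *The Statistician*, 1994.

[13] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[14] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[15] S. Shimizu, P. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.

[16] M. Kapranov. A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Mathematische Annalen*, 1991.

[17] J. Little. Translation manifolds and the converse of Abel's theorem. *Compositio Mathematica*, 1983.

## A Important Lemmas

Lems. 1–8 assume the hypotheses of Thm. 1. Relabel so that $d_1,\dots,d_m$ are pairwise non-parallel and list the source directions of both sides. We may assume $m\ge1$, and we put $\ell_j(\omega)=d_j\cdot\omega$.

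Let $F$ be the characteristic function of $Y$, and use tildes for the objects attached to $\tilde Y$. Write $u=\gamma'$ and $v=\tilde\gamma'$.

### § Curves

**Lemma 1.** *For linearly independent $x,y\in\mathbb R^3$, the functions $\det(u,x,y)$ and $\det(u,u',x)$ have isolated zeros.*

*Proof.* Both are analytic. If the first vanishes on an interval, $u$ lies in a fixed plane there. If the second does, the image of $u$ in $\mathbb R^3/\mathbb Rx$ has constant direction wherever it is nonzero, so again $u$ locally lies in a fixed plane. Either case makes $\gamma$ planar. □

Call $\sigma$ *critical* for $\omega$ if $\omega\cdot u(\sigma)=0$. By (R1), $u$ has limits at the ends of $I$. Call $\omega$ *good* if it is orthogonal to neither limit, all critical points satisfy $\omega\cdot u'\neq0$, and the critical values of $\omega\cdot\gamma$ are distinct.

**Lemma 2.** *For any regular vector, the good set is open and has full measure. On a ball of good vectors there are finitely many critical points $\sigma_k(\omega)$, analytic in $\omega$. Order their values $H_k=\omega\cdot\gamma(\sigma_k)$ as $H_1>H_2>\cdots$. Then*

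$$\nabla\sigma_k=-\frac{u}{\omega\cdot u'},\qquad \nabla H_k=\gamma(\sigma_k),\qquad \nabla^2H_k=-\frac{uu^\top}{\omega\cdot u'}, \tag{4}$$

*and $H_k-H_l$ is not linear for $k\ne l$. Moreover, $\sqrt R\,F(R\omega)=P_{iR}(\omega)+o(1)$, where*

$$P_\lambda=\sum_kr_ke^{\lambda H_k},\qquad r_k=\sqrt{2\pi}\,e^{\pm i\pi/4}\rho(\sigma_k)\,|\omega\cdot u'(\sigma_k)|^{-1/2}.$$

*Proof.* If $\omega$ is orthogonal to neither limit, the critical points of nearby vectors stay in a compact interval. The implicit function theorem then gives openness, finiteness and Eq. (4).

If $H_k-H_l$ were linear, $\gamma(\sigma_k)-\gamma(\sigma_l)$ would be constant. Since $\sigma_k$ and $\sigma_l$ are open maps, this contradicts (R2). Hence ties occur on a null set. A degenerate critical point requires $\omega\parallel u\times u'$, or $\omega\perp u$ at one of the countably many zeros of $u'$. These vectors also form a null set.

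Outside small intervals around the $\sigma_k$, the function $\rho/(\omega\cdot u)$ has bounded variation. Integration by parts bounds that part of $F(R\omega)$ by $O(1/R)$. On each small interval, replace $\rho$ by $\rho(\sigma_k)$ and use Eq. (2). By van der Corput's bound, the replacement costs $R^{-1/2}$ times a constant that tends to zero with the interval, because $\rho$ is continuous and of bounded variation. □

If $\tilde Y=0$, we call every $\omega$ good for it and set $\tilde P_\lambda=1$ and $\tilde H_1=0$. From now on, "good" means good for both vectors.

**Lemma 3.** *Let $I_0\subset I$ be an open interval. For almost every parameter $\sigma'$ of either curve, there is a good $\omega$, with all $\ell_j(\omega)\neq0$, for which both $\sigma'$ and some $\sigma\in I_0$ are critical.*

*Proof.* The map $(q,\sigma,\sigma')\mapsto q\,u(\sigma)\times v(\sigma')$ has Jacobian $\pm q^2\det(u,u',v)\det(u,v,v')$. By Lem. 1, this is nonzero almost everywhere, so preimages of null sets are null. Apply Lem. 2 and Fubini's theorem. The same argument works with $\gamma$ in place of $\tilde\gamma$. □

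A ball is *admissible* if it consists of good vectors, no $\ell_j$ vanishes on it, and both $P$ and $\tilde P$ have at least one term. Such balls exist by Lem. 3.

### § Differences

A *cube* is a family $\omega_S=\omega+\sum_{j\in S}h_j$, indexed by $S\subseteq\{1,\dots,m\}$, with $h_j\perp d_j$. Put $\Delta f=\sum_S(-1)^{|S|}f(\omega_S)$.

**Lemma 4.** *Every cube satisfies*

$$\prod_{|S|\text{ even}}\tilde F(\omega_S)\prod_{|S|\text{ odd}}F(\omega_S)=\prod_{|S|\text{ even}}F(\omega_S)\prod_{|S|\text{ odd}}\tilde F(\omega_S). \tag{5}$$

*If its vertices are good, Eq. (5) also holds with $P_\lambda,\tilde P_\lambda$ in place of $F,\tilde F$, for all $\lambda\in\mathbb C$.*

*Proof.* We have $F\Phi=\tilde F\tilde\Phi$, where $\Phi$ and $\tilde\Phi$ are products of functions of single forms $\ell_j$. Adding $j$ to $S$ does not change $\ell_j(\omega_S)$. Hence $\Phi$ has the same product over even and odd vertices, and so does $\tilde\Phi$. For fixed $h_j$, these products are nonzero on a dense open set of $\omega$. Cancelling them and using continuity gives Eq. (5).

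Now scale the cube by $R$ and apply Lem. 2. The difference of the two sides, with $P_{iR}$ and $\tilde P_{iR}$ inserted, is a finite trigonometric sum in $R$ that tends to zero. All its coefficients therefore vanish. □

**Lemma 5.** *Let $U$ be an admissible ball. Let $f$ be real, continuous and homogeneous of degree $n$ on $U$, with $\Delta f=0$ on all cubes in $U$. Then, with real constants,*

- *for $n=1$: $f=\tau\cdot\omega+\sum_j\kappa_j\ell_j\log|\ell_j|$ and $\sum_j\kappa_jd_j=0$;*
- *for $n=0$: $f=\mathrm{const}+\sum_j\theta_j\log|\ell_j|$ and $\sum_j\theta_j=0$;*
- *for $n=-1$: $f=\sum_j\zeta_j/\ell_j$.*

*Proof.* In the sense of distributions, $\partial_{h_1}\cdots\partial_{h_m}f=0$ whenever $h_j\perp d_j$. Thus $Q(\partial)f=0$ for every $Q$ in the product of the ideals of the projective points $[d_j]$. The points are distinct, so this product and the intersection of the ideals define the same projective scheme and agree in all large degrees $N$.

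For large $N$, evaluations at the $d_j$ are also linearly independent on forms of degree $N$. So there are unique distributions $f_{j,N}$ with

$$Q(\partial)f=\sum_jQ(d_j)f_{j,N}\quad\text{for all forms }Q\text{ of degree }N.$$

Comparing degrees $N$ and $N+1$ gives $\nabla f_{j,N}=d_jf_{j,N+1}$. Hence $f_{j,N}$ depends only on $\ell_j$, and by homogeneity it is a multiple of $\ell_j^{\,n-N}$.

It follows that $f$ is a polynomial $Q_0$ plus the stated sum over $j$. Apply $\omega\cdot\nabla-n$. The sum becomes $\sum\kappa_j\ell_j$, $\sum\theta_j$, or $0$, respectively, while the image of $Q_0$ has no term of degree $n$. Both images must vanish, which gives the claim. □

**Lemma 6.** *On an admissible ball $U$, let $D_\lambda=\sum_kb_ke^{\lambda G_k}$ be a finite sum. Assume the $b_k$ are continuous and the $G_k$ are distinct, nonlinear, real-analytic and homogeneous of degree one. Suppose $Q_\lambda=D_\lambda(1+o(1))$ pointwise as $\lambda\to+\infty$, and that on each cube in $U$ we have $\Delta Q_\lambda=0$ for large $\lambda$. Then all $b_k$ vanish.*

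*Proof.* Otherwise, shrink $U$ until each $b_k$ is identically zero or nowhere zero, at least one is nonzero, and the $G_k$ are strictly ordered. Let $be^{\lambda G}$ be the largest nonzero term.

The gradient $\nabla G$ is not parallel to $d_j$ on any open set, since homogeneity would make $G$ linear. Choose $\omega$ where it is parallel to no $d_j$, and choose small $h_j\perp d_j$ with $h_j\cdot\nabla G(\omega)<0$. Then $G(\omega_S)<G(\omega)$ for $S\neq\emptyset$. So $e^{-\lambda G(\omega)}\Delta Q_\lambda\to b(\omega)\neq0$, a contradiction. □

**Lemma 7.** *On an admissible ball, with constants depending on the ball,*

$$\tilde H_1-H_1=\tau\cdot\omega+\sum_j\kappa_j\ell_j\log|\ell_j|,\qquad\sum_j\kappa_jd_j=0. \tag{6}$$

*If $\tilde Y$ is regular, then also*

$$|\tilde r_1/r_1|=C\prod_j|\ell_j|^{\theta_j},\qquad\sum_j\theta_j=0. \tag{7}$$

*In that case the curves have equally many critical points, and $\tilde H_k-H_k$ and $\tilde r_k/r_k$ do not depend on $k$.*

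*Proof.* Compare the leading terms in Lem. 4 as $\lambda\to+\infty$. This gives $\Delta(\tilde H_1-H_1)=0$ and $\Delta\log|\tilde r_1/r_1|=0$. Lem. 5 yields Eqs. (6) and (7).

After division by the leading terms, Eq. (5) holds for $N_\lambda=P_\lambda/(r_1e^{\lambda H_1})$ and $\tilde N_\lambda$, both of which tend to $1$. Apply Lem. 6 to $Q_\lambda=\log(\tilde N_\lambda/N_\lambda)$ and $D_\lambda=\tilde N_\lambda-N_\lambda$, collecting equal exponents. The exponents are nonlinear by Lem. 2. Thus $\tilde N_\lambda=N_\lambda$, which is the last claim. □

Call $d_j$ *active* if $\kappa_j\ne0$.

**Lemma 8.** *The case $\tilde Y=0$ is impossible. If some direction is active on an admissible ball $U$, then one smooth real conic $\mathcal C\subset\mathbb P^2$ contains all active directions and all tangent directions of both curves. Moreover, $u(\sigma_1)$ and $v(\tilde\sigma_1)$ are non-parallel somewhere on $U$.*

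*Proof.* By Eqs. (4) and (6),

$$B(\omega):=\sum_j\frac{\kappa_jd_jd_j^\top}{\ell_j(\omega)}-\frac{uu^\top}{\omega\cdot u'}=\nabla^2\tilde H_1. \tag{8}$$

Fix $\sigma\in\sigma_1(U)$ such that the forms $\ell_j$ and $\omega\cdot u'(\sigma)$ are nonzero and pairwise non-proportional on $u(\sigma)^\perp$. By Lem. 1, this excludes only a discrete set. With $u,u'$ frozen at $\sigma$, Eq. (8) holds on a nonempty open subset of $u^\perp$. The rational matrix function $B$ has a pole at $\omega\cdot u'=0$, so it is not zero. This rules out $\tilde Y=0$.

Now $B=-vv^\top/(\omega\cdot v')$ has rank one on that subset. Its column space therefore defines a morphism $V$ from the complex projective line $\mathbb P(u^\perp)$ to $\mathbb P^2$, with $\omega\cdot V(\omega)=0$. At the poles of $B$, it takes the values $[u]$ and $[d_j]$ for the active $j$. So $V$ is nonconstant, which proves the last assertion.

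The image of $V$ is an irreducible algebraic curve $\mathcal C$. It contains an arc of tangent directions of $\tilde\gamma$, so by analyticity it is the Zariski closure of all of them. In particular, $\mathcal C$ is real and does not depend on $\sigma$. Varying $\sigma$ shows that it contains all tangent directions of $\gamma$.

Choose $\sigma$ so that $[u]$ is a smooth point of $\mathcal C$. Each $\omega\in\mathbb P(u^\perp)$ represents a line through $[u]$, and $V(\omega)$ lies on that line. Since $V$ maps onto $\mathcal C$, each such line meets $\mathcal C$ in at most one other point. A general line through a smooth point has $\deg\mathcal C-1$ other intersections, so $\deg\mathcal C\le2$. Degree one would make $\gamma$ planar. □

### § Linear parts

The following classical fact [14] is included for completeness.

**Lemma 9.** *Suppose two finite sums of independent non-Gaussian scalars times nonzero vectors have characteristic functions that agree near $0$, up to a factor $e^{i\tau\cdot\xi}$. Then they use the same set of directions.*

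*Proof.* Merge parallel summands. They remain non-Gaussian by Cramér's theorem that independent summands of a Gaussian are Gaussian. Suppose a direction occurs on one side only. Take logarithms near $0$, and remove each other direction by differencing along a vector orthogonal to it but not to the given direction. All sufficiently high differences of the remaining log-characteristic function vanish, so it is a polynomial near $0$. By Marcinkiewicz's theorem, such a variable is Gaussian, a contradiction. □

## B Proof of Theoretical Results in Sec. 3.2

### § Proof of Theorem 1

By Lem. 8, $\tilde Y$ is regular.

**Case 1: no admissible ball has an active direction.**

On an admissible ball $U$, Lem. 7 gives $\tilde H_k=H_k+\tau_U\cdot\omega$ for all $k$. Comparing derivatives with Eq. (4), we obtain

$$\tilde\gamma(\tilde\sigma_k)=\gamma(\sigma_k)+\tau_U,\qquad v=\pm u,\qquad\omega\cdot v'=\omega\cdot u',\qquad\tilde\sigma_k=\pm\sigma_k+\mathrm{const}.$$

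Thus $|\tilde r_1/r_1|=\tilde\rho(\tilde\sigma_1)/\rho(\sigma_1)$ depends only on $\sigma_1$. By Eq. (7), $\prod|\ell_j|^{\theta_j}$ is constant on an open subset of $u(\sigma)^\perp$ for each $\sigma\in\sigma_1(U)$. By Lem. 1, we can choose $\sigma$ so that the $\ell_j$ are nonzero and pairwise non-proportional there. Hence all $\theta_j$ vanish, and for all $k$,

$$\tilde\gamma(\tilde\sigma_k)=\gamma(\sigma_k)+\tau_U,\qquad\tilde\rho(\tilde\sigma_k)=C_U\,\rho(\sigma_k). \tag{9}$$

Fix one ball $U_0$, with constants $(\tau,C)$, and let $I_0=\sigma_1(U_0)$. There is an affine map $\iota$ on $I_0$ with $\tilde\gamma\circ\iota=\gamma+\tau$ and $\tilde\rho\circ\iota=C\rho$.

Let $U$ be a small ball around a vector supplied by Lem. 3, so that some $\sigma_k$ lies in $I_0$. Then $\iota(\sigma_k)$ is critical for $\tilde\gamma$, and $U$ is admissible. Its critical value $H_k+\tau\cdot\omega$ differs from $\tilde H_k$ by a linear function. Lem. 2 forces $\iota(\sigma_k)=\tilde\sigma_k$, so $(\tau_U,C_U)=(\tau,C)$.

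By Lem. 3, almost every parameter of either curve therefore takes part in Eq. (9) with the same $(\tau,C)$. By analyticity and (R2), each curve is injective off a countable set. So $\rho$ and $\tilde\rho$ give the densities of the two laws with respect to length. The law of $\tilde Y$ is thus $C$ times that of $Y+\tau$, and $C=1$. This is the first alternative.

**Case 2: some admissible ball has an active direction.**

*Step 1: the curves.* Fix that ball and its $\kappa_j$. By Lem. 8, we can choose linear coordinates in which

$$\mathcal C=\{[1:x:x^2]\}\cup\{[0:0:1]\}$$

and any prescribed active direction is $d_\infty=(0,0,1)$. Identify $\mathcal C$ with the $x$-line together with $\infty$. Scale every other $d_j$ on $\mathcal C$ to $(1,\alpha_j,\alpha_j^2)$. We call the active points, including $\infty$, *poles*.

On a smaller ball, the tangent directions $s,t\in\mathcal C$ at $\sigma_1,\tilde\sigma_1$ are distinct. They are the roots of $\omega\cdot(1,x,x^2)$, so

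$$\omega=\omega_3\,(st,-s-t,1),$$

and $(\omega_3,s,t)$ are local coordinates. With sums over the finite poles, put

$$\eta(x)=\sum\kappa_jd_j\log|x-\alpha_j|,\qquad w(x)=\sum\frac{\kappa_j}{x-\alpha_j}.$$

The relation in Eq. (6) gives $\sum\kappa_j=\sum\kappa_j\alpha_j=0$ and $\sum\kappa_j\alpha_j^2=-\kappa_\infty$. Hence

$$\eta'(x)=w(x)(1,x,x^2),\qquad w(x)\sim-\kappa_\infty x^{-3}\quad(x\to\infty). \tag{10}$$

Parametrize each curve by its tangent direction. Since $\ell_j=\omega_3(s-\alpha_j)(t-\alpha_j)$, the gradient of Eq. (6) reads $\tilde\gamma(t)-\gamma(s)=\tau+\eta(s)+\eta(t)$. Therefore

$$\gamma(s)=\mathrm{const}-\eta(s),\qquad\tilde\gamma(t)=\mathrm{const}+\eta(t). \tag{11}$$

These identities continue analytically along both curves. No pole is reached, because $|\eta|\to\infty$ at each pole. Since the original parametrizations have unit speed, $s$ and $t$ are global parameters. They range over open intervals $J,\tilde J$ that contain no pole and no zero of $w$.

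These intervals are disjoint. Otherwise both lie in one gap between poles. Choose an admissible ball on which one root $s$ lies in $J\cap\tilde J$ and the other lies outside that gap. There $\nabla(\tilde H_1-H_1)=2\eta(s)+\mathrm{const}$ is nonconstant, so some direction is active. Yet the two tangents are parallel throughout, contrary to Lem. 8.

*Step 2: the densities.* Let $p,\tilde p$ be the densities of $s,t$. Take any $s\in J$, $t\in\tilde J$ and $\omega_3>0$ with all $\ell_j\neq0$. A small ball around this $\omega$ is admissible. Each curve has one critical point there, so we drop the index $k$. The phases $\phi=\omega\cdot\gamma$ and $\tilde\phi=\omega\cdot\tilde\gamma$ satisfy

$$\phi'(x)=-\omega_3w(x)(x-s)(x-t),\qquad\tilde\phi'(x)=\omega_3w(x)(x-s)(x-t).$$

Eq. (7) becomes

$$\frac{\tilde p(t)\,|w(s)|^{1/2}}{p(s)\,|w(t)|^{1/2}}=C\prod_j|\ell_j|^{\theta_j}.$$

Apply $\partial_s\partial_t\log$, which annihilates the left side. For $d_j=(x_0,x_1,x_2)$, we have $\partial_s\partial_t\log|\ell_j|=\omega_3^2(x_0x_2-x_1^2)/\ell_j^2$. The functions $\ell_j^{-2}$ are linearly independent, so $\theta_j=0$ unless $d_j\in\mathcal C$. Separating variables gives, locally,

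$$p(s)\propto|w(s)|^{1/2}\prod|s-\alpha_j|^{-\theta_j},\qquad\tilde p(t)\propto|w(t)|^{1/2}\prod|t-\alpha_j|^{\theta_j}. \tag{12}$$

These products run over all finite $\alpha_j$, active or not.

*Step 3: the correction term.* By Eq. (12), $p$ is smooth near $s$. Using a smooth cutoff there and Eq. (2), we get

$$N(\omega,R):=\frac{\sqrt R\,F(R\omega)}{re^{iRH}}=1+\frac{iK}{R}+\frac{\sqrt R\,E(R)}{r}+O(R^{-2}).$$

Here $E$ is the integral of $pe^{iR(\phi-H)}$ against the complementary cutoff. It is $O(1/R)$, as in Lem. 2. Lem. 4 gives, on each cube in a small enough ball and for large $R$,

$$\Delta(\log\tilde N-\log N)=0. \tag{13}$$

Also,

$$R\log N=iK+R^{3/2}E/r-R^2E^2/(2r^2)+O(R^{-1/2}).$$

The only critical point of $\phi$ is a strict global extremum, with $\phi$ monotone on each side. So $E$ and $E^2$ are Fourier transforms of finite measures supported on a closed half-line that omits $0$.

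Take $\chi\in C_c^\infty(1,2)$ with integral one, and average against $R_0^{-1}\chi(R/R_0)\,dR$. The terms containing $E$ or $E^2$ tend to zero as $R_0\to\infty$, by the rapid decay of the Fourier transforms of $x^{3/2}\chi(x)$ and $x^2\chi(x)$. Thus Eq. (13) gives $\Delta(\tilde K-K)=0$. Since $K$ and $\tilde K$ are homogeneous of degree $-1$, Lem. 5 yields

$$\tilde K-K=\sum_j\zeta_j/\ell_j. \tag{14}$$

*Step 4: there are four poles.* The function $K$ is given by Eq. (3) at $x=s$, with $f(x)=-\omega_3w(x)(x-t)$. Likewise, $\tilde K$ is given at $x=t$, with $\tilde f(x)=\omega_3w(x)(x-s)$. By Eq. (12), Eq. (14) is an identity of rational functions.

Let $x_0\in\mathbb C$ not be a pole, and let $n\ge0$ be the order of $w$ at $x_0$. Put $\theta=\theta_j$ if $x_0=\alpha_j$, and $\theta=0$ otherwise. Fix a generic $t$. At $s=x_0$, the residues of $p'/p$ and $f'/f$ are $n/2-\theta$ and $n$. The coefficient of $(s-x_0)^{-2}$ in the bracket of Eq. (3) is therefore $\Psi(n/2-\theta)$, where

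$$\Psi(y)=\frac{y(y-1)}2-yn-\frac{3n(n-1)}8+\frac{5n^2}6.$$

At $s=x_0$, the function $\tilde K$ is regular, $1/f$ does not vanish, and the right side of Eq. (14) has at most a simple pole. So $\Psi(n/2-\theta)=0$. Exchanging the roles of $s$ and $t$ gives $\Psi(n/2+\theta)=0$. Adding the two equations,

$$\frac{n^2}{6}+\frac n4+\theta^2=0.$$

Since $\theta$ is real, $n=\theta=0$.

Thus $w$ has no finite zero. By Eq. (10), it has exactly three finite poles, which we label $\alpha_1,\alpha_2,\alpha_3$. With $\nu_j=\frac12-\theta_j$, Eq. (12) becomes

$$p(s)\propto\prod_{j=1}^3|s-\alpha_j|^{\nu_j-1},\qquad\tilde p(t)\propto\prod_{j=1}^3|t-\alpha_j|^{-\nu_j}. \tag{15}$$

These formulas hold on all of $J$ and $\tilde J$. Indeed, a fixed generic $t$ can be paired in Step 2 with all but finitely many $s\in J$. The exponents are fixed by $\tilde p$ near $t$, and continuity of $p$ fixes the constant. The argument for $\tilde p$ is symmetric.

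*Step 5: all endpoints are poles.* Integrate $E$ by parts once. At a pole, the arc length is infinite, so $\rho\to0$ and the boundary term vanishes. At any other endpoint $x_0$ of $J$, Eq. (15) makes the boundary term nonzero. The remaining integral is $o(1/R)$ by the Riemann–Lebesgue lemma, since $p/\phi'$ is smooth and of bounded variation away from $s$. Hence

$$\sqrt R\log N=\sum_{x_0}b_{x_0}(\omega)\,e^{iR(\omega\cdot\gamma(x_0)-H)}+o(1),$$

where the sum is over endpoints that are not poles, and each $b_{x_0}$ is continuous and nonzero. The same holds for $\tilde N$.

All these exponents are nonlinear in $\omega$. Two from the same curve are distinct, because the first coordinate of $\eta$ is strictly monotone between poles. Two from different curves are distinct, because $\tilde H-H$ is nonlinear by Eq. (11).

Let $D_\lambda$ be the difference of the two sums, with $\lambda$ in place of $iR$. By Eq. (13), the trigonometric sum $\Delta D_{iR}$ tends to zero, so $\Delta D_\lambda=0$ for all $\lambda$. Lem. 6 shows that no such endpoint exists. So $J$ and $\tilde J$ are two of the four arcs into which the poles cut the real conic.

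*Step 6: the arcs are opposite.* Suppose they share a pole. Choose the coordinates of Step 1 so that $\alpha_1=0$, $J=(\alpha_2,0)$ and $\tilde J=(0,\alpha_3)$. Identify a vector $\omega$ with the polynomial $\omega\cdot(1,x,x^2)$, so that $\ell_1$ is evaluation at $0$.

For $j\ne1$, choose small $h_j\perp d_j$ with $h_j(0)<0$. For nonempty $S$ not containing $1$, the polynomial $x^2+\sum_{j\in S}h_j$ is negative at $0$ and positive at $\alpha_2$ and $\alpha_3$. It therefore has one simple root in each of $J$ and $\tilde J$.

Now take $\omega=(x-\varepsilon)(x-2\varepsilon)$ and $h_1=6\varepsilon x$, with $\varepsilon>0$ small. Then:

- $\omega$ has both roots in $\tilde J$;
- $\omega+h_1=(x+\varepsilon)(x+2\varepsilon)$ has both roots in $J$;
- every other vertex has one root in each interval.

All vertices are good. In Eq. (5) for $P_\lambda,\tilde P_\lambda$, every factor on the left is a nonzero entire function of $\lambda$. The right side contains $P_\lambda(\omega)=0$, a contradiction.

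*Step 7: conclusion.* We can now choose coordinates with $J=(0,1)$ and $\tilde J=(1/z,\infty)$, where $0<z<1$ and $(\alpha_1,\alpha_2,\alpha_3)=(0,1,1/z)$. Integrability in Eq. (15) requires

$$\nu_1>0,\qquad\nu_2>0,\qquad\nu_3<1,\qquad\nu_1+\nu_2+\nu_3>1.$$

Put $a=1-\nu_3$, $b=\nu_1$ and $c=\nu_1+\nu_2$. Then $0<a,b<c$ and $s\sim\mathrm{GH}(a,b,c,z)$.

Any three points of a smooth conic are linearly independent. This gives the claim about four vectors and, by Eq. (11), shows that $Y$ is hypergeometric.

Finally, the law of $Y$ determines $\mathcal C$ and the rational differential $d\eta=-d\gamma$ on it. It therefore determines the poles, the opposite arc $\tilde J$, and the exponents in Eq. (15). By Eqs. (11) and (15), it determines the law of $\tilde Y$ up to translation. □

### § Proof of Theorem 2 and Corollary 1

Apply Thm. 1 to $Y=Mg(L)$ and a competing model. If the competitor's confounding is linear, count it as a source and take $\tilde Y=0$.

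Suppose two compatible models have confounding terms that are translates in law. Their characteristic functions can be cancelled near $0$. By Lem. 9, $M$ and $\tilde M$ have the same columns up to order and scale. So $\mathrm{Id}-\tilde A$ arises from $\mathrm{Id}-A$ by permuting and scaling rows. A nontrivial permutation that leaves the diagonal nonzero would give a directed cycle. The permutation is thus trivial, and the unit diagonals give $\tilde A=A$.

Thm. 1 leaves one translation class if $g(L)$ is not hypergeometric, and at most two otherwise. This proves Thm. 2.

For two models of structure (a), Lem. 8 excludes linear confounding in the competitor. The source directions are then $(0,0,1)$, $(0,1,0)$, $(1,m_{OT},0)$ and $(1,\tilde m_{OT},0)$. The last three are linearly dependent, so the second alternative of Thm. 1 cannot hold. This proves Cor. 1. □

### § Proof of Theorem 3

Let $(L,\tilde L,W)$ have density on $(0,1)^2\times(0,\infty)$ proportional to

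$$l^{b-1}(1-l)^{c-b-1}\;\tilde l^{\,a-1}(1-\tilde l)^{c-a-1}\;w^{c-1}e^{-w(1-zl\tilde l)}.$$

For fixed $l$, substitute $x=w\tilde l(1-zl)$ and $y=w(1-\tilde l)$. This is a bijection onto $(0,\infty)^2$ with Jacobian $w(1-zl)$. The density becomes proportional to

$$l^{b-1}(1-l)^{c-b-1}(1-zl)^{-a}\cdot x^{a-1}e^{-x}\cdot y^{c-a-1}e^{-y}.$$

So $L$, $\log x$ and $\log y$ are independent, with the laws required in $\mathcal M$. In that model,

$$T=\log(WL\tilde L),\qquad Z=\log\big(W(1-L)(1-\tilde L)\big).$$

The construction is symmetric under $(L,b)\leftrightarrow(\tilde L,a)$. Hence the same $T$ and $Z$ satisfy the equations of $\tilde{\mathcal M}$. Since $T-Z=\log\frac L{1-L}+\log\frac{\tilde L}{1-\tilde L}$, the two equations for $O$ agree.

It remains to check the assumptions. The variable $G_k$ is non-Gaussian, and its characteristic function $\Gamma(k+i\xi)/\Gamma(k)$ has no zero. Both confounding terms are hypergeometric.

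The curve of Def. 2 has tangent $\big(\frac1s,\frac{-1}{1-s},\frac{-z}{1-zs}\big)$. Its coordinates are linearly independent, so the curve is not planar. Its direction is rational and injective in $s$, which gives bounded variation of the unit tangent and (R2). The density with respect to length is $s^b(1-s)^{c-b}$ times a smooth positive function on $[0,1]$, so it has bounded variation. □

### § Proof of Theorem 4

Let $(W_1,W_2)$ have density proportional to $e^{-x-y}$ on $\{x>0,\ xy>1\}$. For any $\beta>0$, each point of this region is uniquely $(l,1/l)+e\,(1,\beta)$ with $l,e>0$. The Jacobian is $\beta+l^{-2}$, so $(l,e)$ has density proportional to

$$(\beta+l^{-2})\exp(-l-1/l)\cdot\exp(-(1+\beta)e).$$

These coordinates therefore define independent variables $L$ and $\epsilon_T$, the latter exponential.

Take independent Laplace noises $\epsilon_O,\epsilon_Z$, and set $(T,O,Z)=(W_1,W_2+\epsilon_O,W_2+\epsilon_Z)$. This distribution does not depend on $\beta$. Yet

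$$T=L+\epsilon_T,\qquad O=\beta T+(L^{-1}-\beta L)+\epsilon_O,\qquad Z=\beta T+(L^{-1}-\beta L)+\epsilon_Z.$$

The confounding curve is a branch of a hyperbola. Its tangent direction is injective, and its density with respect to length is bounded with finitely many monotone pieces. So it is regular. Deleting $Z$ gives the second claim. □

## C Extension 1: Additional Linear Confounders

*Proof of Theorem 5.* By Thm. 1, the nonlinear terms of two compatible models are translates in law. Cancel their characteristic functions near $0$ and apply Lem. 9. Under the additional hypothesis, the only directions with zero $Z$-coordinate are $(0,1,0)$ and $(1,m_{OT},0)$. This determines $m_{OT}$. □

## D Extension 2: Piecewise Analytic Confounding

*Proof of Theorem 6.* Define good vectors using the ends of all pieces. Lems. 1–7 and Case 1 of Thm. 1 do not use connectedness of $I$. Lem. 8 holds for the two pieces containing $\sigma_1$ and $\tilde\sigma_1$.

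If some direction were active, Eq. (11) would hold on an arc of $\gamma$. Consider a polynomial vanishing on that arc. Analytic continuation around a finite pole $\alpha_j$ shows that it vanishes on the translates of the arc by $2\pi in\kappa_jd_j$, for all $n\in\mathbb Z$. It therefore vanishes on the whole cylinder over the arc in direction $d_j$. This cylinder is a surface, because the arc is not straight. So the arc lies on no algebraic curve, contrary to the hypothesis. Case 1 applies, and the proof of Thm. 2 gives $\tilde A=A$. □

For the example in Sec. 4.2, put $x=|L|^{1/5}$. Up to a diagonal linear map, the two pieces are $\pm(x^4,x^6,x^5)$ with $x>0$, which are algebraic and not planar. Two distinct points have parallel tangents only at equal $x$ on opposite pieces. Their difference is nonconstant in $x$, so (R2) holds. The density with respect to length is proportional to $xe^{-x^5}/\|(4,6x^2,5x)\|$, so (R1) holds as well.
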